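# A Verifiable Min-Max Theorem for Transversal Submodular Functions of Small Range on Semilattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige and S. Tanigawa (2014) expressed the minimum of a transversal submodular (t-submodular) function as a maximum over a polyhedron, and asked for a polyhedron that makes such a relation a good characterization. We construct one for t-submodular functions of small range on products of meet-semilattices. This setting includes $k$-submodular functions and submodular functions on products of lattices or of modular semilattices. If the function takes $\nu$ values and each semilattice has at most $k$ maximal elements, then the min-max relation, with integrality, remains true when only the inequalities from at most $k^{2(\nu-1)}$ sublattices are kept. For $n$ semilattices of bounded size and integer values of magnitude $O(\log n)$, this gives a good characterization and a polynomial-time algorithm in the value oracle model.

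For $k$-submodular functions we replace $\nu$ by a smaller parameter, the barrier, and prove a min-max theorem for sums. A sum whose terms are given by separate oracles and have barrier at most a known $b$ can be minimized in time $k^{O(b)}$ times a polynomial, whatever their arities. An example shows that the exponential dependence on these parameters is necessary for $k\ge3$.

*Mathematics Subject Classification*: 90C27, 52B40, 68Q27.
Key words: $k$-submodular functions, semilattices, min-max relation, good characterization

## 1 Introduction

Fujishige and Tanigawa [6] extended Edmonds' min-max theorem [3] to t-submodular functions. Their framework covers the $k$-submodular functions of Huber and Kolmogorov [11] and the submodular functions on diamonds studied by Kuivinen [15]. The dual solution is a vector in a polyhedron $\mathrm P(f)$, and the theorem offers no way to verify membership in that polyhedron. They therefore asked for a polyhedron that gives a good characterization, particularly for $k$-submodular functions.

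For lattices there has since been considerable progress. Fujishige, Király, Makino, Takazawa and Tanigawa [5] gave a polynomial algorithm for diamonds, and Mizutani [16] recently gave one for products of modular lattices. For $k$-submodular functions with $k\ge3$, and for Hirai's submodular functions on modular semilattices [9], the general positive results known to us require a representation as a sum of terms of bounded arity [9, 14]. The oracle problem for these classes is posed in [10, 11].

We strengthen the min-max theorem of [6] for t-submodular functions on semilattices, a class that contains both families of examples in [6]. We compute a family $\mathcal L$ of transversals and show that only the inequalities indexed by points below members of $\mathcal L$ need to be verified. The size of $\mathcal L$ is bounded in terms of the number of values of $f$ and the number of maximal elements per semilattice, independently of the number of variables. For $k$-submodular functions the new polyhedron is an intersection of ordinary submodular polyhedra. We also extend the tractability of finite-valued $k$-submodular sums [14] from terms of bounded arity to terms of bounded barrier. These include monotone terms and terms with boundedly many values.

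Our results do not give a good characterization for all t-submodular functions. Examples show that neither the structural assumption nor the bound on the parameter can simply be dropped.

Several ingredients have precedents. That a submodular function of small range has few positive increments along a chain is used in [4] for learning and in [2] for ordinary minimization. Our rules for fixing a variable are persistence arguments in the spirit of [7, 12]. The ellipsoid step in Section 3.2 is taken from [16].

Section 2 proves the general min-max theorem. Section 3 treats $k$-submodular functions and their sums. Section 4 derives the good characterization for general semilattices.

## 2 A Min-Max Theorem for Transversal Submodular Functions on Semilattices

Let $\mathcal U$ be a partition of a finite set $V$ into $n$ nonempty *blocks*, and let $U(v)$ be the block containing $v$. Let $\mathcal T$ be the family of *subtransversals*, the sets meeting each block at most once. A *transversal* meets each block exactly once. Write $\mathcal U(T)$ for the set of blocks met by $T$, and $T+u$ for $T\cup\{u\}$.

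Following [6], a function $f:\mathcal T\to\mathbb R$ with $f(\emptyset)=0$ is *t-submodular* if
$$f(T)+f(T')\ge f(T\bigtriangledown T')+f(T\bigtriangleup T')\qquad(T,T'\in\mathcal T)$$
for some operations on $\mathcal T$ with $\mathcal U(T\bigtriangledown T')\subseteq\mathcal U(T)\cup\mathcal U(T')$ and $\mathcal U(T\bigtriangleup T')\subseteq\mathcal U(T)\cap\mathcal U(T')$. For $z\in\mathbb R^V$ put $z(T)=\sum_{v\in T}z(v)$, and define
$$\|z\|_{1,\infty}=\sum_{U\in\mathcal U}\max_{u\in U}|z(u)|,\qquad \mathrm P(f)=\{z\in\mathbb R^V\mid z(T)\le f(T)\ (T\in\mathcal T)\}.$$

**Theorem 2.1** ([6, Theorem 2.4 and its proof]). *Every t-submodular $f$ satisfies $\min f=\max\{-\|z\|_{1,\infty}\mid z\in\mathrm P(f)\}$. Some maximizer is nonpositive and constant on each block, and it can also be taken integral if $f$ is integer-valued.*

Without further structure this relation has no short certificates, even for two-valued functions. Let $\bigtriangledown$ return a transversal argument and $\bigtriangleup$ the other argument, and let both return $\emptyset$ if neither argument is a transversal. The zero function is then t-submodular, and it stays so when its value at any one transversal is lowered to $-1$. Certifying its minimum thus requires evaluating every transversal.

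We therefore assume that each $\hat U=U\cup\{0_U\}$ is a meet-semilattice $(\hat U,\preceq,\wedge)$ with least element $0_U$. We identify $\mathcal T$ with $\prod_U\hat U$, ordered componentwise. The component of $T$ in $\hat U$ is $T_U$, and $T[c]$ is obtained by replacing it with $c\in\hat U$. Two elements with a common upper bound have a join $\vee$. For each ordered pair $x,y\in\hat U$ we also fix a probability distribution $\mu_{xy}$ on $\hat U$, with support $J(x,y)$. It serves as a substitute for the join.

We say that $f$ is *t-submodular on the semilattices* if it is t-submodular and satisfies the following two conditions.

**(A)** $f(T)+f(T')\ge f(T\wedge T')+f(T\vee T')$ whenever $T\vee T'$ exists.

**(B)** For every $T\in\mathcal T$ and $U\in\mathcal U$, the function $\varphi(c)=f(T[c])$ on $\hat U$ satisfies
$$\varphi(x)+\varphi(y)\ge\varphi(x\wedge y)+\sum_w\mu_{xy}(w)\varphi(w)\qquad(x,y\in\hat U).\tag{1}$$

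Both conditions hold if $\bigtriangleup=\wedge$ and $\bigtriangledown$ is any blockwise operation that agrees with the join wherever the join exists. This covers submodular functions on products of lattices, $k$-submodular functions, and Kolmogorov's weakly tree-submodular functions [13]. The distributions allow us to include modular semilattices as well (Section 4).

Let $\nu$ be the number of distinct values of $f$, and let $k$ be the largest number of maximal elements in any $\hat U$. In algorithmic statements the values are rational and given by an oracle, while the orders and the sets $J(x,y)$ are given explicitly. We write $\mathrm{poly}$ for a polynomial in $|V|$ and the encoding length of the values.

Applying (A) to $X[b]$ and $Y[c]$ gives the diminishing-returns inequality
$$f(Y[b])-f(Y[c])\le f(X[b])-f(X[c])\qquad(X\preceq Y,\ c\preceq b).\tag{2}$$

The key lemma concerns a single block. The function $\varphi$ describes the block at a point that we know, and $\psi$ describes it at an unknown larger point.

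**Lemma 2.2.** *Given $\varphi:\hat U\to\mathbb R$ satisfying (1), one can find in polynomial time a nonempty set $B(\varphi)$ of maximal elements of $\hat U$ with the following properties.*

(a) *Either $|B(\varphi)|=1$, or no member of $B(\varphi)$ minimizes $\varphi$.*

(b) *Suppose that $\psi$ satisfies (1) and that $\psi(b)-\psi(c)\le\varphi(b)-\varphi(c)$ for all $c\preceq b$. Then $\psi$ has a least minimizer $t$, and $t\preceq m$ for some $m\in B(\varphi)$.*

(Proof) Let $N=\{b_1,\dots,b_r\}$ be the set of minimizers of $\varphi$. By (1), $J(x,y)\subseteq N$ for $x,y\in N$. Put $a_1=b_1$, choose $a_j\in J(a_{j-1},b_j)$ for $j=2,\dots,r$, and let $a=a_r$. All $a_j$ lie in $N$.

Form the digraph on $\hat U$ with an arc from $x$ to each $w\in J(x,a)$. Let $R$ be the union of its strong components that no arc leaves. For each $x\in R$ choose a maximal element $m(x)\succeq x$, and let $W=\{m(x)\mid x\in R\}$. Define $B(\varphi)=W\setminus N$ if this set is nonempty. Otherwise let $B(\varphi)$ consist of one member of $W$. Then (a) holds.

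For (b), let $K$ be the set of minimizers of $\psi$. By (1) it is closed under $\wedge$, so it has a least element $t$. The hypothesis on $\psi$ gives
$$\psi(b)\le\psi(c)\qquad(b\in N,\ c\preceq b).\tag{3}$$
Taking $c=x\wedge b$ and applying (1) to $\psi$, we obtain
$$J(x,b)\cup J(b,x)\subseteq K\qquad(x\in K,\ b\in N).\tag{4}$$
In particular no arc leaves $K$. Hence $K$ contains some $x_0\in R$, and $m(x_0)\succeq t$. If $m(x_0)\notin N$, then $m(x_0)\in B(\varphi)$ and we are done.

Suppose that $m(x_0)=b_j\in N$. Then $b_j\in K$ by (3). It follows from (4) that $a_j,a_{j+1},\dots,a_r\in K$, so $a\in K$. Let $C$ be a strong component in $R$, and let $x$ minimize $\psi$ on $C$. Then
$$\psi(x)+\psi(a)\ge\psi(x\wedge a)+\sum_w\mu_{xa}(w)\psi(w)\ge\psi(a)+\psi(x).$$
Equality forces $x\wedge a\in K$, and hence $x\succeq t$. It also forces every out-neighbor of $x$ to minimize $\psi$ on $C$. By strong connectivity the argument applies to every vertex of $C$. Thus every member of $W$ lies above $t$. □

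Call a block $U\notin\mathcal U(S)$ *falling at $S$* if $f(S+u)<f(S)$ for some $u\in U$.

**Procedure Branch$(S)$**

Step 1: If $S$ is a transversal, output $S$ and return.

Step 2: Choose a block $U\notin\mathcal U(S)$, taking one that is not falling at $S$ if possible.

Step 3: Let $\varphi(c)=f(S[c])$ for $c\in\hat U$. Call Branch$(S+m)$ for each $m\in B(\varphi)$.

Let $\mathcal L$ be the family of transversals output by Branch$(\emptyset)$.

**Lemma 2.3.** *Some minimizer of $f$ lies below a member of $\mathcal L$.*

(Proof) Let $T^*$ be a $\preceq$-minimal minimizer. We follow a sequence of calls in which $S_U\succeq T^*_U$ for all $U\in\mathcal U(S)$. This holds for $S=\emptyset$. Given such an $S$, let $U$ be the block chosen in Step 2. The join $X=S\vee T^*$ exists. Put $\psi(c)=f(X[c])$ and $s=T^*_U$.

By (B) and (2), Lemma 2.2(b) applies. So the least minimizer $t$ of $\psi$ lies below some $m\in B(\varphi)$. For $c\prec s$, inequality (2) and the minimality of $T^*$ give
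$$\psi(s)-\psi(c)\le f(T^*)-f(T^*[c])<0.$$
On the other hand, (1) gives $\psi(s)+\psi(t)\ge\psi(s\wedge t)+\psi(t)$. Hence $s\wedge t=s$, so $s\preceq m$. We continue with $S+m$ until a transversal is reached. □

**Lemma 2.4.** $|\mathcal L|\le k^{2(\nu-1)}$.

(Proof) Each call has at most $k$ children. It suffices to show that a path of the recursion tree contains at most $2(\nu-1)$ calls with two or more children.

First consider such calls at blocks that are not falling, and let $m_1,\dots,m_r$ be the elements added there, in order. In each of these calls $0_U$ minimizes $\varphi$, so adding $m_i$ strictly increases $f$ by Lemma 2.2(a). By (2),
$$f(\emptyset)<f(\{m_1\})<\dots<f(\{m_1,\dots,m_r\}).$$
Thus $r\le\nu-1$.

Next consider the first call on the path that chooses a falling block, say at $S$. Every block outside $\mathcal U(S)$ then contains an element $u$ with $f(S+u)<f(S)$. Add one such element from each of these blocks to $S$, successively. By (2) each addition strictly decreases $f$. So at most $\nu-1$ blocks remain to be processed. □

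For a family $\mathcal L$ of transversals define
$$\mathrm P_{\mathcal L}(f)=\{z\in\mathbb R^V\mid z(T)\le f(T)\text{ whenever }T\preceq L\in\mathcal L\}.$$
Our main theorem follows.

**Theorem 2.5.** *Let $f$ be t-submodular on semilattices with at most $k$ maximal elements each, and let $f$ take $\nu$ values. Procedure Branch finds, in time $k^{2(\nu-1)}\mathrm{poly}$, a family $\mathcal L$ of at most $k^{2(\nu-1)}$ transversals such that*
$$\min\{f(T)\mid T\in\mathcal T\}=\max\{-\|z\|_{1,\infty}\mid z\in\mathrm P_{\mathcal L}(f)\}.\tag{5}$$
*The maximum is attained by a nonpositive vector of $\mathrm P(f)$ that is constant on each block. This vector can be taken integral if $f$ is integer-valued.*

(Proof) The recursion tree has at most $(n+1)|\mathcal L|$ nodes, so the bounds follow from Lemma 2.4. Let $T^*$ be the minimizer given by Lemma 2.3. Every $z\in\mathrm P_{\mathcal L}(f)$ satisfies
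$$-\|z\|_{1,\infty}\le z(T^*)\le f(T^*).$$
Since $\mathrm P(f)\subseteq\mathrm P_{\mathcal L}(f)$, the vector of Theorem 2.1 attains equality. □

The new content of (5) is that every vector of the larger polyhedron $\mathrm P_{\mathcal L}(f)$ already proves a lower bound for $f$ on all of $\mathcal T$. The procedure does not need to know $\nu$.

## 3 $k$-submodular functions

In this section the elements of each block are pairwise incomparable, so that $\preceq$ is inclusion and $k=\max_U|U|$. We assume $k\ge2$. Let $T\sqcup T'$ be obtained from $T\cup T'$ by deleting both elements in each block met twice. A function $f$ with $f(\emptyset)=0$ is *$k$-submodular* if
$$f(T)+f(T')\ge f(T\sqcup T')+f(T\cap T')\qquad(T,T'\in\mathcal T).$$
Write $f(u\mid X)=f(X+u)-f(X)$ when $U(u)\notin\mathcal U(X)$. Besides (2), we have
$$f(u\mid X)+f(v\mid X)\ge0\qquad(u\ne v\text{ in the same block}).\tag{6}$$

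### 3.1 A min-max theorem for bounded barrier

For $S\in\mathcal T$, the minimizers of $f$ among the supersets of $S$ are closed under $\cap$. Let $T^S$ be the least of them. The *barrier* $\beta(f)$ is the largest $r$ for which there are $S\in\mathcal T$ and $u_1,\dots,u_r\in T^S\setminus S$ with
$$f(S)<f(S+u_1)<\dots<f(S+u_1+\dots+u_r).\tag{7}$$
It does not change when $f$ is multiplied by a positive number.

**Lemma 3.1.** *We have $\beta(f)\le b$ in each of the following cases.*

(i) *$f$ depends on at most $b$ blocks.*

(ii) *$f$ takes at most $b+1$ values.*

(iii) *$f$ is integer-valued and $\max f\le b$.*

(iv) *$f$ is integer-valued and $f(X)-f(Y)\le b$ whenever $X\subseteq Y$.*

(v) *$f$ is monotone nondecreasing and $b=0$.*

(Proof) Consider (7) and put $A=\{u_1,\dots,u_r\}$. Cases (i) and (ii) are immediate. For integer-valued $f$ we have $r\le f(S\cup A)-f(S)$. The right-hand side is at most $f(A)$ by (A), which gives (iii). It is also at most $f(S\cup A)-f(T^S)$, which gives (iv). In case (v), $T^S=S$. □

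Call a family $\mathcal G$ of transversals *$b$-universal* if every subtransversal of size at most $b$ is contained in one of its members. There are at most $(|V|+1)^b$ such subtransversals, and a uniformly random transversal contains a given one with probability at least $k^{-b}$. The union bound therefore gives a $b$-universal family with
$$|\mathcal G|\le1+bk^b\ln(|V|+1).\tag{8}$$

For an efficient construction we may assume $1\le b\le n$. Naor, Schulman and Srinivasan [17] construct, in time $2^{O(b)}n^{O(1)}$, a family of maps $\mathcal U\to\{1,\dots,b\}$ such that any $b$ blocks are mapped injectively by one of them. Compose these with all maps $\{1,\dots,b\}\to\{1,\dots,k\}$, and then with a fixed surjection from $\{1,\dots,k\}$ onto each block. This yields a $b$-universal family in time $k^{O(b)}\mathrm{poly}$.

Fix an order of the blocks. The next procedure extends $S$ to a transversal, using a transversal $G$ as a default.

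**Procedure Complete$(S,G)$**

Step 1: Put $X\leftarrow S$.

Step 2: For each block $U\notin\mathcal U(S)$, in order, do the following. If some $u\in U$ has $f(u\mid X)\le0$, add such an element to $X$. Otherwise add the element of $G\cap U$.

Step 3: Return $L(S,G)=X$.

**Lemma 3.2.** *If $\beta(f)\le b$ and $\mathcal G$ is $b$-universal, then for every $S\in\mathcal T$ there is $G\in\mathcal G$ with $T^S\subseteq L(S,G)$.*

(Proof) List $T^S\setminus S$ in block order as $t_1,\dots,t_r$, and put $S_i=S+t_1+\dots+t_i$. Let $A=\{t_i\mid f(t_i\mid S_{i-1})>0\}$. By (2) the elements of $A$ form a sequence as in (7), so $|A|\le b$. Choose $G\in\mathcal G$ containing $A$.

We show by induction that the procedure selects every $t_i$. When it reaches $U(t_i)$, we have $X\supseteq S_{i-1}$, and $Y=(X\cup T^S)\setminus\{t_i\}$ is a subtransversal. Since $T^S$ is the least minimizer, (2) gives
$$f(t_i\mid Y)\le f(t_i\mid T^S\setminus\{t_i\})<0.$$
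By (2) and (6), every other $v\in U(t_i)$ satisfies
$$f(v\mid X)\ge f(v\mid Y)\ge-f(t_i\mid Y)>0.$$
Thus only $t_i$ can pass the test in Step 2. If it fails the test, then $t_i\in A\subseteq G$ by (2), and it is selected as the default. □

**Theorem 3.3.** *Let $f$ be $k$-submodular with $\beta(f)\le b$, and let $\mathcal G$ be $b$-universal. Then (5) and the statements about its maximizer hold for $\mathcal L=\{L(\emptyset,G)\mid G\in\mathcal G\}$. Given $b$, one can minimize $f$ over the supersets of any $S\in\mathcal T$ in time $k^{O(b)}\mathrm{poly}$. If only evaluations are counted, $k^b\,\mathrm{poly}$ suffice.*

(Proof) The first assertion follows as in Theorem 2.5, with Lemma 3.2 in place of Lemma 2.3. For the others, minimize $f$ over $\{T\mid S\subseteq T\subseteq L(S,G)\}$ for each $G\in\mathcal G$. Each of these is an ordinary submodular minimization, which takes polynomial time [8]. Use the constructed family for the time bound and (8) for the evaluation bound. □

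Here $z\in\mathrm P_{\mathcal L}(f)$ means that, for each $L\in\mathcal L$, the restriction of $z$ to $L$ lies in the ordinary submodular polyhedron of $f$ on $2^L$. Membership is thus decided by $|\mathcal L|$ ordinary submodular minimizations.

### 3.2 Sums of $k$-submodular functions

A sum of terms with small barriers need not have a small barrier, so sums require a further argument.

Call $C\in\mathcal T$ *closed for $f$* if $f(T)\ge f(C)$ for all $T\supseteq C$. Order a closed set as $c_1,\dots,c_r$, and put $g_i=f(c_i\mid\{c_1,\dots,c_{i-1}\})$. The associated *signed greedy vector* is
$$z(v)=\begin{cases}g_i&\text{if }v=c_i,\\-g_i&\text{if }v\in U(c_i)\setminus\{c_i\},\\0&\text{if }U(v)\notin\mathcal U(C).\end{cases}$$
Let $\mathrm Q(f)$ be the convex hull of these vectors. It is nonempty because transversals are closed.

Related vectors occur in [11, Lemma 1] and [6, Lemma 3.11]. Those satisfy $z(u)+z(v)\le0$ within each block, whereas ours may have several positive entries in a block.

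**Lemma 3.4.** $\mathrm Q(f)\subseteq\mathrm P(f)$.

(Proof) Let $z$ be a signed greedy vector and let $T\in\mathcal T$. Put $T_0=T$ and $T_i=T_{i-1}[c_i]$. We claim that
$$f(T_{i-1})-f(T_i)\ge z(T\cap U(c_i))-g_i.\tag{9}$$
Let $X=T_i\setminus\{c_i\}$. By (2), $f(c_i\mid X)\le g_i$. If $c_i\in T$, both sides of (9) vanish. If $T$ misses $U(c_i)$, the left side is $-f(c_i\mid X)\ge-g_i$. If $T$ contains another element $v$ of that block, then by (6) the left side is
$$f(v\mid X)-f(c_i\mid X)\ge-2f(c_i\mid X)\ge-2g_i.$$
This proves (9). Summing gives $f(T)-f(T_r)\ge z(T)-f(C)$. Since $C$ is closed and $T_r\supseteq C$, we get $f(T)\ge z(T)$. □

Let $\Delta=\{p\in\mathbb R^V_{\ge0}\mid p(U)\le1\ (U\in\mathcal U)\}$. For $p\in\Delta$ define
$$x_p(u)=p(u)-p(U(u)\setminus\{u\}),\qquad S_\theta(p)=\{u\in V\mid x_p(u)>\theta\}.$$
Distinct $u,v$ in one block satisfy $x_p(u)+x_p(v)\le0$. Hence $S_\theta(p)\in\mathcal T$ for $\theta\ge0$, and we may put
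$$\tilde f(p)=\int_0^1f(S_\theta(p))\,d\theta.$$
For fixed $p$ this expression is linear in $f$.

**Lemma 3.5.** *Let $p\in\Delta$, and let $C$ minimize $f$ over the supersets of $S_0(p)$. Then $C$ is closed. If $C$ is ordered by nonincreasing $x_p$, its signed greedy vector satisfies $\langle z,p\rangle\ge\tilde f(p)$.*

(Proof) Every superset of $C$ contains $S_0(p)$, so $C$ is closed. Each set $C_\theta=C\cap S_\theta(p)$ is an initial segment of the ordering. Since $|x_p(u)|\le1$,
$$\langle z,p\rangle=\sum_ig_i\,x_p(c_i)=\int_0^1f(C_\theta)\,d\theta+\int_{-1}^0\bigl(f(C_\theta)-f(C)\bigr)\,d\theta.$$
For $\theta\ge0$ we have $C_\theta=S_\theta(p)$. For $\theta<0$ we have $C_\theta\supseteq S_0(p)$, so the second integrand is nonnegative. □

Write $z^-$ for the componentwise minimum of $z$ and $\mathbf 0$.

**Theorem 3.6.** *Let $f_1,\dots,f_m$ be $k$-submodular functions on $\mathcal T$, and let $f=\sum_jf_j$. Then*
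$$\min f=\max\{-\|z^-\|_{1,\infty}\mid z\in\mathrm Q(f_1)+\dots+\mathrm Q(f_m)\}.\tag{10}$$

(Proof) Let $Q=\sum_j\mathrm Q(f_j)$. By Lemma 3.4, $f(T)\ge z(T)\ge-\|z^-\|_{1,\infty}$ for all $z\in Q$ and $T\in\mathcal T$.

Conversely, $-\|z^-\|_{1,\infty}=\min_{p\in\Delta}\langle z,p\rangle$. The minimax theorem and Lemma 3.5, applied to each $f_j$, give
$$\max_{z\in Q}\min_{p\in\Delta}\langle z,p\rangle=\min_{p\in\Delta}\max_{z\in Q}\langle z,p\rangle\ge\min_{p\in\Delta}\sum_j\tilde f_j(p)=\min_{p\in\Delta}\tilde f(p)\ge\min f.\qquad\square$$

We use the following consequence of the ellipsoid method, due to Mizutani [16, Lemma 3.6]. Given an oracle for a map $h:\mathbb Q^V\to\mathbb Q^V$, one can find, with polynomially many operations and calls, a list of points such that each $s\in\{0,1\}^V$ satisfies $\langle h(p),s-p\rangle\ge0$ for some listed $p$.

**Theorem 3.7.** *Let $f_1,\dots,f_m$ be $k$-submodular functions given by separate oracles, with $\beta(f_j)\le b$ for a given $b$. Then their sum can be minimized in time $k^{O(b)}m^{O(1)}\mathrm{poly}$. The optimal value in (10) has a certificate of polynomial size that can be checked within the same bound.*

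(Proof) For $p\notin\Delta$, let $h(p)$ be the outer normal of a violated inequality of $\Delta$. For $p\in\Delta$, minimize each $f_j$ over the supersets of $S_0(p)$ by Theorem 3.3. Let $h(p)$ be the sum of the resulting vectors from Lemma 3.5.

Let $T^*$ minimize $f=\sum_jf_j$, and let $\chi$ be its characteristic vector. Some listed $p$ satisfies $\langle h(p),\chi-p\rangle\ge0$. Since $\chi\in\Delta$, this $p$ lies in $\Delta$. Lemmas 3.4 and 3.5 give
$$f(T^*)\ge\langle h(p),\chi\rangle\ge\langle h(p),p\rangle\ge\tilde f(p).$$
Thus one of the at most $n+1$ sets $S_\theta(p)$ with $0\le\theta\le1$ minimizes $f$. We return the best such set over all listed $p\in\Delta$.

By Carathéodory's theorem, an optimal $z$ in (10) is a convex combination of at most $|V|+1$ sums of signed greedy vectors. The linear program restricted to these sums has optimal coefficients of polynomial size. The certificate consists of these coefficients, the ordered closed sets, and $T^*$. Closedness is checked by Theorem 3.3. □

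The terms may be any mixture of the five types in Lemma 3.1, with positive rational weights. Type (i) with constant $b$ is the bounded-arity case of [14]. One may now add, for example, the restriction to $\mathcal T$ of any normalized monotone submodular function on $2^V$. The proof uses the barrier only to minimize each term over the supersets of a given set, so any other term with such an algorithm may be included too.

### 3.3 Dependence on the parameters

To gauge the bounds above we use a hidden-set argument of the kind used in [18].

**Proposition 3.8.** *Let all blocks have size $k\ge3$, and let $n\ge2b+1$. Among $k$-submodular functions with barrier at most $b$ and values in $\{-1,\dots,2b+1\}$, certifying the minimum can require $k\bigl(k^2/(4(k-1))\bigr)^b$ evaluations.*

(Proof) We may assume $n=2b+1$, since the functions can ignore additional blocks. Put $f_0(T)=|T|$. For a transversal $Z$ put
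$$f_Z(T)=|T|-2\max\{0,|T\cap Z|-b\}.$$
On the subsets of any transversal, $f_Z$ is a modular function plus a concave function of $|T\cap Z|$, so (A) holds. Its increments are $1$ outside $Z$ and $\pm1$ in $Z$, so (6) holds. These two conditions imply $k$-submodularity [11, Proposition 5]. The same applies to $f_0$.

For $f_Z$ we have $T^S\setminus S\subseteq Z$, and at most $b$ successive additions from $Z$ increase the value. Hence $\beta(f_Z)\le b$. Also $\beta(f_0)=0$, $\min f_0=0$, and $\min f_Z=f_Z(Z)=-1$.

For fixed $T$ and uniformly random $Z$,
$$\Pr[f_Z(T)\ne f_0(T)]\le\sum_{j=b+1}^{2b+1}\binom{2b+1}{j}\frac{(k-1)^{2b+1-j}}{k^{2b+1}}\le\frac{4^b(k-1)^b}{k^{2b+1}}.$$
So any set of evaluations of $f_0$ smaller than the stated number is consistent with some $f_Z$. □

Since $k^2/(4(k-1))\ge\max\{9/8,\,k/4\}$, the evaluation bound in Theorem 3.3 is optimal up to a factor $4^b\,\mathrm{poly}$. For fixed $k\ge3$ and $b=b(n)\le(n-1)/2$, the functions of barrier at most $b$ admit a good characterization in the oracle model if and only if $b=O(\log n)$.

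## 4 A good characterization on semilattices

We return to the setting of Section 2 and put $q=\max_U|\hat U|$. For each $L\in\mathcal L$, the set $\{T\mid T\preceq L\}$ is a product of lattices, on which $f$ is submodular by (A).

A submodular function on a product of finite modular lattices can be minimized in time polynomial in the sum of their sizes [16, Theorem 1.1]. For arbitrary lattices the following bound suffices here. Its proof fixes blocks from below and above at once, as in the double greedy method of [1].

**Lemma 4.1.** *A submodular function $g$ with at most $\nu$ values, on a product of lattices of size at most $q$, can be minimized in time $q^{4(\nu-1)}\mathrm{poly}$.*

(Proof) We fix the blocks recursively. Let $X$ and $Y$ be the least and greatest points that agree with the values fixed so far. For a free block and each element $c$ of its lattice, put
$$\alpha(c)=g(X[c])-g(X),\qquad\gamma(c)=g(Y[c])-g(Y).$$

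Suppose first that some free block $U$ has $\alpha\ge0$ and $\gamma\ge0$. If $\alpha(c)=\gamma(c)=0$ for some $c$, fix $U$ to $c$. To justify this, let $T$ minimize $g$ between $X$ and $Y$. Submodularity gives
$$g(T\vee X[c])\le g(T)-\alpha(T_U\wedge c)\le g(T).$$
Dually, taking the meet with $Y[c]$ does not increase $g$. So $(T\vee X[c])\wedge Y[c]$ is a minimizer with component $c$. If there is no such $c$, branch over all values of the block. Each branch then has $\alpha(c)>0$ or $\gamma(c)>0$.

On a path of the recursion, consider the choices with $\alpha(c)>0$. Making only these choices, successively and starting from the bottom, strictly increases $g$ at each step by (2). There are therefore at most $\nu-1$ of them. The same holds for the choices with $\gamma(c)>0$, starting from the top. Hence the recursion has at most $q^{2(\nu-1)}$ leaves.

At a leaf, every free block has $\alpha(c)<0$ or $\gamma(c)<0$ for some $c$. Raising the blocks of the first kind successively from $X$ strictly decreases $g$, by (2). So does lowering the blocks of the second kind from $Y$. Thus at most $2(\nu-1)$ blocks are free, and we enumerate their values. □

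**Theorem 4.2.** *Let $f$ be t-submodular on semilattices of size at most $q$, each with at most $k$ maximal elements.*

(a) *If $f$ takes $\nu$ values, it can be minimized in time $q^{6(\nu-1)}\mathrm{poly}$.*

(b) *If $f$ is integer-valued and $M=\max f-\min f$, then (5) has an optimal pair $(T,z)$, with $z$ integral, whose feasibility and optimality can be checked in time $q^{10M}\mathrm{poly}$.*

*If every principal ideal of every $\hat U$ is modular, the bounds improve to $k^{2(\nu-1)}\mathrm{poly}$ and $k^{2M}\mathrm{poly}$, respectively.*

(Proof) For (a), compute $\mathcal L$ and minimize $f$ below each member by Lemma 4.1. Lemmas 2.3 and 2.4 give correctness and the time bound.

For (b), take a minimizer $T$ and the integral vector $z$ of Theorem 2.5. Check that $z$ is nonpositive and constant on each block, and that $f(T)=-\|z\|_{1,\infty}$. Then $\|z\|_{1,\infty}\le M$, so $f-z$ takes at most $2M+1$ values.

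The function $-z$ is a nonnegative combination of the indicators of $T_U\ne0_U$, and these are submodular on every lattice. Hence Lemma 4.1 decides whether $f-z\ge0$ below a given $L$ in time $q^{8M}\mathrm{poly}$. There are at most $k^{2M}$ members $L$ to test.

In the modular case use [16, Theorem 1.1] in place of Lemma 4.1. □

For bounded $q$ and $M=O(\log n)$, relation (5) is therefore a good characterization.

The theorem also applies to Hirai's submodular functions on products of finite modular semilattices [9, 10]. They are defined by an inequality of the form (1) on the whole product, whose distribution is called the fractional join of $T$ and $T'$. It is concentrated on $T\vee T'$ when that join exists, which gives (A). For points differing in one factor it is the fractional join in that factor, which gives (B). It is supported on joins $A\vee A'$ with $A\preceq T$ and $A'\preceq T'$. Choosing $T\bigtriangledown T'$ to be a point of least value in the support thus shows t-submodularity. Since the principal ideals are modular by definition, we obtain the following.

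**Corollary 4.3.** *A submodular function with $\nu$ values on a product of finite modular semilattices, each with at most $k$ maximal elements and with given fractional joins, can be minimized in the value oracle model in time $k^{2(\nu-1)}\mathrm{poly}$.*

## 5 Concluding Remarks

For t-submodular functions on semilattices of bounded size and with logarithmic integer range, $\mathrm P_{\mathcal L}(f)$ is a polyhedron of the kind requested in [6]. Proposition 3.8 shows that the logarithmic threshold cannot be raised for this class.

Three questions remain. The best base of the exponential in Theorem 3.3, for the number of evaluations, lies between $k^2/(4(k-1))$ and $k$, and we have not determined it. Theorem 3.7 needs an oracle for each term, and we do not know whether an oracle for the sum suffices. It would also be useful to extend Theorem 3.7 to modular semilattices.
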